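\documentclass[10pt,conference]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\JS}{\mathit{JS}}
\newcommand{\gen}{\overline{\text{gen}}}
\newcommand{\sJ}{\mathsf{J}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\hW}{\widehat{W}}

\begin{document}

\title{Exact Realization of Auxiliary Distributions: Jensen-Shannon Information Characterizes Conditional Mutual Information and Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
The Jensen-Shannon generalization bound is derived from an auxiliary distribution, which mixes the joint law of the hypothesis and one training sample with the product of their marginals. We prove that, for every learning algorithm and data distribution, these mixtures are exactly the individual-sample laws of a second algorithm whose conditional mutual information with the whole training set is at most a universal constant times the sum of the individual Jensen-Shannon informations. The second algorithm is also stable under the replacement of a sample, and no realization is better by more than a constant factor. No density or boundedness assumption is needed. Consequently, individual Jensen-Shannon information, conditional mutual information and stability certify the same expected generalization error, up to universal constants, for every loss and every output law. The theorem holds for every mixture weight below $1$ and fails at $1$. Its analogue for mutual information holds exactly for weights up to $1/n$.
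\end{abstract}

\begin{IEEEkeywords}
Generalization Error Bounds, Jensen-Shannon Information, Conditional Mutual Information, Algorithmic Stability
\end{IEEEkeywords}

\section{Introduction}

A learning algorithm generalizes when its output depends weakly on its training data. Dependence can be measured against one sample in isolation, against the whole training set, or against one sample when all the others are known. Each choice gives a generalization bound, and for a given algorithm these bounds can be very far apart. This raises the question of whether they describe different reasons for generalization.

The mutual information bounds of \cite{russo,xu} use the whole training set. So does the conditional mutual information (CMI) of Steinke and Zakynthinou \cite{steinke}, which charges at most one bit per sample. Information-theoretic stability \cite{raginsky,feldman} conditions on all the other samples and is more demanding. Bu \textit{et al.}~\cite{bu} went in the opposite direction and used one sample at a time, and individual-sample forms of CMI followed \cite{haghifam20,rodriguez,zhou}. Aminian, Toni and Rodrigues \cite{aminian} compared the joint law of the hypothesis and one sample, and the corresponding product law, with an auxiliary distribution. The equal mixture of the two laws gives a bound in terms of Jensen-Shannon information. Other mixture weights are treated in \cite{aminianjournal}.

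The sum of the individual Jensen-Shannon informations is at most the CMI, which is at most a replace-one sensitivity. Neither inequality can be reversed for a fixed algorithm. Harutyunyan \textit{et al.}~\cite{harutyunyan} even exhibit an algorithm whose output is independent of each sample and whose generalization gap is large with constant probability. In the derivations of \cite{aminian,aminianjournal}, moreover, the auxiliary distribution is only a reference measure, chosen separately for each sample.

We show that the auxiliary distribution supplies the missing converse. Our contributions are as follows.
\begin{enumerate}
\item For every mixture weight $\alpha<1$, the $n$ auxiliary distributions are realized exactly and simultaneously by one algorithm whose sensitivity and CMI are at most $C_\alpha$ times the total Jensen-Shannon information. The constant depends only on $\alpha$.
\item This gives an operational characterization: up to constants, total Jensen-Shannon information is the least CMI with which the auxiliary distributions can be realized.
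\item Every bound on expected generalization error in terms of CMI or sensitivity therefore holds with Jensen-Shannon information in its place, up to constants. The bound may depend arbitrarily on the loss, the data distribution and the output law.
\item The weight $\alpha=1$ must be excluded. For Shannon mutual information the corresponding statement holds if and only if $\alpha\le 1/n$.
\end{enumerate}

Surrogate hypotheses have been used before to prove generalization bounds \cite{negrea,sefidgaran,haghifam23}. There the surrogate approximates the algorithm with respect to a given loss. Here it satisfies an identity for all losses at once. We are not aware of an earlier converse of this kind.

Several ideas in the proof have precedents. Relations between the generalization error of Gibbs algorithms and information appear in \cite{gibbs}. Hua, Song and Tudose \cite{hua} realize prescribed conditional means by Gibbs couplings after a slight shrinkage, and Liu \cite{liu} relates information-regularized Gaussian couplings to rate-distortion functions. Our splitting of a loss into a low-information part, a small part and a sparse part is in the spirit of decomposition theorems for Bernoulli processes \cite{bednorz}. The treatment of the sparse part resembles stable sample compression \cite{bousquet}. None of these results is needed in the proofs.

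Random variables are written in upper case and their values in lower case. We write $P_V$ for the law of $V$, $Z_T=(Z_i)_{i\in T}$, and $Z_{-i}=(Z_j)_{j\ne i}$. Logarithms are natural.

\section{Problem Formulation}

The sample space $\mathcal Z$ and the hypothesis space $\mathcal W$ are standard Borel. The training set $S=(Z_1,\dots,Z_n)$ has law $\mu^{\otimes n}$. An algorithm is a Markov kernel $P_{W|S}$, which we refer to by its output $W$. For a loss $\ell$, let
\[
L_P(w)=\int\ell(w,z)\,d\mu(z),\quad L_E(w,S)=\frac1n\sum_{i=1}^n\ell(w,Z_i).
\]
When $\ell$ is integrable under $P_W\otimes\mu$ and under each $P_{W,Z_i}$, the expected generalization error is
\begin{equation}\label{eq:gen}
\gen(W)=\frac1n\sum_{i=1}^n\left(\E_{P_W\otimes\mu}[\ell]-\E_{P_{W,Z_i}}[\ell]\right).
\end{equation}

The Jensen-Shannon divergence and information are
\begin{align*}
\JS(P,Q)&=\tfrac12KL\big(P\,\big\|\,\tfrac{P+Q}2\big)+\tfrac12KL\big(Q\,\big\|\,\tfrac{P+Q}2\big),\\
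I_{\JS}(W;Z_i)&=\JS(P_{W,Z_i},P_W\otimes\mu).
\end{align*}

We compare three measures of dependence. The first is the total Jensen-Shannon information
\[
\sJ(W)=\sum_{i=1}^n I_{\JS}(W;Z_i).
\]
For the second, let $\widetilde Z=(\widetilde Z_{i,0},\widetilde Z_{i,1})_{i\le n}$ be $2n$ independent draws from $\mu$. Let $B$ be an independent uniform element of $\{0,1\}^n$, and train on $(\widetilde Z_{i,B_i})_{i\le n}$. The CMI \cite{steinke} is
\[
\sC(W)=I(W;B\mid\widetilde Z).
\]
For the third, let $S^{(i)}$ be $S$ with $Z_i$ replaced by an independent copy $Z_i'$. The replace-one sensitivity is
\[
\sR(W)=\sum_{i=1}^n\E\big[\JS(P_{W|S},P_{W|S^{(i)}})\big].
\]

These measures are ordered:
\begin{equation}\label{eq:chain}
\sJ(W)\le\sC(W)\le\sR(W).
\end{equation}
Indeed, $I_{\JS}(W;Z_i)=I(W,\widetilde Z_{i,0};B_i)\le I(W;B_i\mid\widetilde Z)$, and the $i$th term of $\sR(W)$ equals $I(W;B_i\mid\widetilde Z,B_{-i})$. Since the bits are independent, the $i$th chain-rule term of $\sC(W)$ lies between these two. This is the standard argument of \cite{steinke,haghifam20}.

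For $0<\alpha\le1$, the auxiliary distributions are
\begin{equation}\label{eq:aux}
\widehat P^{\,\alpha}_i=\alpha P_{W,Z_i}+(1-\alpha)P_W\otimes\mu .
\end{equation}
The Jensen-Shannon bound of \cite{aminian} uses $\alpha=1/2$. We call an algorithm $\hW$ an \emph{$\alpha$-realization} of $W$ if
\[
P_{\hW,Z_i}=\widehat P^{\,\alpha}_i\qquad\text{for all }i=1,\dots,n.
\]
A realization has the same output law as $W$, hence the same distribution of population risk. By \eqref{eq:gen}, for every integrable loss,
\begin{equation}\label{eq:proportional}
\gen(\hW)=\alpha\,\gen(W).
\end{equation}
Realizations always exist, since one can resample each training point with probability $1-\alpha$ before running the algorithm. That realization can have CMI of order $n$ while $\sJ(W)$ stays bounded (Section~\ref{sec:example}). We ask how small the CMI and the sensitivity of a realization can be.

\section{Main Results}

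Our main theorem answers this question for every algorithm.

\begin{theorem}\label{thm:main}
For every $\alpha\in(0,1)$ there is a finite constant $C_\alpha$, depending only on $\alpha$, such that for every $n$, every $\mu$ and every algorithm $W$, some $\alpha$-realization $\hW$ of $W$ satisfies
\begin{equation}\label{eq:main}
\sC(\hW)\le\sR(\hW)\le C_\alpha\sum_{i=1}^nI_{\JS}(W;Z_i).
\end{equation}
One may take
\begin{equation}\label{eq:constant}
C_\alpha=304\,\alpha\,2^{M(2^M+1)},\qquad
M=\left\lceil\frac{5184\,\alpha}{(1-\alpha)^2}\right\rceil .
\end{equation}
\end{theorem}

The laws $P_{W,Z_i}$ may have singular parts. Thus the theorem covers deterministic algorithms that copy training samples into their output, for which $I(W;Z_i)$ can be infinite. The realization depends on $\mu$ but not on the loss. It is a tool for analysis, and we make no claim that it can be implemented without knowing $\mu$. The constant \eqref{eq:constant} is enormous at $\alpha=1/2$, while $C_\alpha<1/2$ for $\alpha\le1/5200$.

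The bound \eqref{eq:main} has the right order for each individual algorithm.

\begin{corollary}\label{cor:char}
For every $\alpha\in(0,1)$ and every algorithm $W$,
\[
\frac{\alpha^2}{3}\,\sJ(W)\le\inf_{\hW}\sC(\hW)\le\inf_{\hW}\sR(\hW)\le C_\alpha\,\sJ(W),
\]
where the infima run over the $\alpha$-realizations of $W$.
\end{corollary}

Because the realization is exact, bounds can be transferred without an additive error, including for unbounded losses. Fix $n$, $\mu$, a loss $\ell$ and a law $\pi$ on $\mathcal W$. For $\mathsf Q\in\{\sJ,\sC,\sR\}$, let
\[
\Gamma_{\mathsf Q}(r)=\sup\big\{|\gen(W)|:\ P_W=\pi,\ \mathsf Q(W)\le r\big\},
\]
where the supremum is over algorithms for which \eqref{eq:gen} is defined. This is the best bound that can be deduced from $\mathsf Q(W)\le r$ with full knowledge of $\ell$, $\mu$ and $\pi$.

\begin{corollary}\label{cor:transfer}
For all $r\ge0$ and $\alpha\in(0,1)$,
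\[
\Gamma_{\sR}(r)\le\Gamma_{\sC}(r)\le\Gamma_{\sJ}(r)\le\alpha^{-1}\,\Gamma_{\sR}(C_\alpha r).
\]
In particular, $\Gamma_{\sJ}(r)\le5200\,\Gamma_{\sR}(r)$.
\end{corollary}

So the weakest hypothesis in \eqref{eq:chain} gives the same control of expected generalization error as the strongest. The factor in front can be brought arbitrarily close to $1$ by multiplying the information budget by a constant.

\begin{example}
Let $\ell$ take values in $[0,1]$. Every algorithm $V$ satisfies $\E[(L_P(V)-L_E(V,S))^2]\le(3\sC(V)+\log3)/n$ \cite{steinke}. No such bound holds with $\sJ$ in place of $\sC$ \cite{harutyunyan}. Nevertheless, the realization in Theorem~\ref{thm:main} satisfies \eqref{eq:proportional} and
\[
\E\big[(L_P(\hW)-L_E(\hW,S))^2\big]\le\frac{3C_\alpha\sJ(W)+\log3}{n}
\]
for all such losses simultaneously.
\end{example}

\begin{example}
Suppose that the laws $P_{W,Z_i}$ coincide, as they do when the algorithm ignores the order of its samples. Permuting the input of $\hW$ at random gives another realization. By convexity, it satisfies for every $i$
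\[
\E\big[\JS(P_{\hW|S},P_{\hW|S^{(i)}})\big]\le C_\alpha I_{\JS}(W;Z_i).
\]
An observer of $\hW$ who knows all the other samples thus learns at most a constant times more about $Z_i$, in the Jensen-Shannon sense, than an observer of $W$ who knows none.
\end{example}

Two further results delimit Theorem~\ref{thm:main}. The first shows that mixing with the product law is necessary.

\begin{proposition}\label{prop:one}
Let $n\ge2$, $\mu=\mathcal N(0,1)$ and $W=\frac1n\sum_iZ_i$. Then
\[
\sJ(W)\le\frac n4\log\frac n{n-1}\le\frac{\log2}2,
\]
whereas every $1$-realization of $W$ has CMI $n\log2$.
\end{proposition}

The second concerns the Shannon inequality $\sum_iI(W;Z_i)\le I(W;S)$. It cannot be reversed in the same way for any weight that is independent of $n$.

\begin{proposition}\label{prop:shannon}
Fix $n\ge2$ and $\alpha\in(0,1]$. If $\alpha\le1/n$, every algorithm has an $\alpha$-realization with $I(\hW;S)\le\alpha\sum_iI(W;Z_i)$. If $\alpha>1/n$, then for every $C<\infty$ there are $\mu$ and $W$ such that $0<\sum_iI(W;Z_i)<\infty$ and every $\alpha$-realization satisfies
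\[
I(\hW;S)>C\sum_{i=1}^nI(W;Z_i).
\]
\end{proposition}

\section{Proofs}

\subsection{Preliminaries}

We use freely the joint convexity and the data processing inequality of $f$-divergences \cite{liese}. For laws with densities $p,q$, put
\[
H^2(P,Q)=\int(\sqrt p-\sqrt q)^2,\quad D_\triangle(P,Q)=\int\frac{(p-q)^2}{p+q}.
\]
The following comparisons are standard \cite{topsoe}:
\begin{equation}\label{eq:compare}
\tfrac14H^2\le\tfrac14D_\triangle\le\JS\le\tfrac{\log2}{2}D_\triangle\le H^2\le KL .
\end{equation}
For any $V$ jointly distributed with $S$, define
\[
\sH(V)=\sum_{i=1}^n\E\big[H^2(P_{V|S},P_{V|S^{(i)}})\big].
\]
Then $\sR(V)\le\sH(V)$. Discarding $Z_{-i}$ and $Z_i'$ in the $i$th term gives
\begin{equation}\label{eq:single}
\sum_iH^2(P_{V,Z_i},P_V\otimes\mu)\le\sH(V).
\end{equation}

Suppose $|g|\le\tau$. Writing $p-q=2\sqrt q(\sqrt p-\sqrt q)+(\sqrt p-\sqrt q)^2$ and applying Cauchy--Schwarz, we obtain
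\begin{align}
|\E_Pg-\E_Qg|&\le2H(P,Q)\sqrt{\E_Qg^2}+\tau H^2(P,Q)\nonumber\\
&\le\tau^{-1}\E_Qg^2+2\tau H^2(P,Q).\label{eq:change}
\end{align}
For an indicator function this reads
\begin{equation}\label{eq:event}
P(A)\le2Q(A)+2H^2(P,Q).
\end{equation}

The next two lemmas concern finite alphabets. The first is the classical existence of entropic couplings \cite{csiszar}. The second rests on the supermodularity behind Han's inequality \cite{han}.

\begin{lemma}\label{lem:gibbs}
Let $X$ be a finitely valued random variable, $\pi$ a strictly positive law on a finite set, and $G(w,x)$ a real function. There are functions $a,b$ such that
\[
p(w|x)=\pi(w)\exp\{G(w,x)-a(x)-b(w)\}
\]
is a kernel with output law $\pi$. It maximizes $\E[G(V,X)]-I(V;X)$ among kernels $P_{V|X}$ with output law $\pi$.
\end{lemma}

\begin{IEEEproof}
Let $a_b(x)=\log\sum_w\pi(w)e^{G(w,x)-b(w)}$. The function $\Phi(b)=\E[a_b(X)]+\E_\pi b$ is unchanged when a constant is added to $b$. It is at least $\E_\pi b-\min b$ minus a constant, so it has a minimizer. Stationarity says that the output law is $\pi$. For any kernel with this output law,
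\[
\E[G(V,X)]-I(V;X)=\Phi(b)-\E\,KL\big(P_{V|X}\|p(\cdot|X)\big),
\]
which proves optimality.
\end{IEEEproof}

The formula for $p(w|x)$ also defines the kernel at values $x$ of probability zero, and we always use this version.

\begin{lemma}\label{lem:noise}
Let $U$ be jointly distributed with $S^\circ\sim\mu^{\otimes n}$, and let $0<\theta<1$. Form $S$ by independently keeping each coordinate of $S^\circ$ with probability $\theta$ and otherwise drawing it afresh from $\mu$. Then the kernel $P_{U|S}$ satisfies
\[
\sH(U)\le\frac{2\,I(U;S^\circ)}{1-\theta}.
\]
\end{lemma}

\begin{IEEEproof}
Given $Z_{-i}$, the variables $\sqrt{P_{U|S}(u)}$ and $\sqrt{P_{U|S^{(i)}}(u)}$ are i.i.d. Their mean squared difference is twice their variance. Hence
\begin{align*}
\E H^2(P_{U|S},P_{U|S^{(i)}})&\le2\,\E H^2(P_{U|S},P_{U|Z_{-i}})\\
&\le2\,I(U;Z_i\mid Z_{-i}).
\end{align*}
For a set $A$ of indices, put $\phi(A)=I(U;Z^\circ_A)$. The increment
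\[
\phi_i(A)=\phi(A\cup\{i\})-\phi(A\setminus\{i\})=I\big(U,Z^\circ_{A\setminus\{i\}};Z_i^\circ\big)
\]
is nondecreasing in $A$. Let $T_t$ contain each index independently with probability $t$, and let $m(t)=\E\phi(T_t)$. Then $m'(t)=\sum_i\E\phi_i(T_t)$ is nondecreasing, so
\[
(1-\theta)m'(\theta)\le m(1)=I(U;S^\circ).
\]
The set $T$ of kept coordinates is independent of $S$. Therefore
\[
I(U;Z_i\mid Z_{-i})\le I(U;Z_i\mid Z_{-i},T)=\theta\,\E\phi_i(T_\theta).
\]
Summing over $i$ completes the proof.
\end{IEEEproof}

\subsection{Proof of Theorem 1}

Set $\pi=P_W$, take $M$ from \eqref{eq:constant}, and put
\[
h=\sum_iH^2(P_{W,Z_i},\pi\otimes\mu),\quad K=76\,\alpha\,2^{M(2^M+1)}.
\]
Since $h\le4\sJ(W)$, it suffices to find an $\alpha$-realization with $\sH(\hW)\le Kh$.

In Steps 1--4 we assume that $\mathcal Z$ and $\mathcal W$ are finite. After removing null points, $\mu$ and $\pi$ are strictly positive. Step 1 reduces the problem to a single loss. Step 2 decomposes that loss, and Step 3 builds a stable algorithm from the decomposition. Step 4 combines these, and Step 5 removes finiteness.

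\emph{Step 1: duality.} For real functions $f=(f_1,\dots,f_n)$ on $\mathcal W\times\mathcal Z$, define
\begin{align*}
\cG(V)&=\sum_i\E\big[f_i(V,Z_i)-f_i(V,Z_i')\big],\\
\Psi&=\max_{V:\,P_V=\pi}\big\{\cG(V)-\sH(V)\big\}.
\end{align*}
An output independent of $S$ shows that $\Psi\ge0$. We claim that it is enough to prove, for every $f$,
\begin{equation}\label{eq:dual}
\Psi\ge\alpha\,\cG(W)-Kh .
\end{equation}

Write $x(V)=(P_{V,Z_i}-\pi\otimes\mu)_{i\le n}$, so that $\cG(V)=\langle f,x(V)\rangle$. The kernels with output law $\pi$ form a compact convex set. On this set $x$ is affine, and $\sH$ is convex and continuous. Hence
\[
\mathcal E=\{(x(V),r):\ P_V=\pi,\ r\ge\sH(V)\}
\]
is closed and convex. The desired realization exists exactly when $(\alpha x(W),Kh)\in\mathcal E$.

If this point is not in $\mathcal E$, strict separation gives $f$ and $\lambda$ with
\[
\alpha\langle f,x(W)\rangle-\lambda Kh>\sup_{(x,r)\in\mathcal E}\{\langle f,x\rangle-\lambda r\}.
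\]
Here $\lambda\ge0$, because $r$ is unbounded above. As $r\ge0$ on $\mathcal E$, the inequality survives a small increase of $\lambda$. We may thus assume $\lambda>0$ and rescale to $\lambda=1$, which contradicts \eqref{eq:dual}. From now on $f$ is fixed.

\emph{Step 2: decomposing the loss.} We find a label $U$ that carries little information about the hypothesis but predicts the loss well at some bounded scale $\tau$.

\begin{lemma}\label{lem:decomp}
There are a number $\tau\in[1,2^{M(2^M+1)}]$, a finite set $\mathcal U$, a strictly positive law $\kappa$ on $\mathcal U\times\mathcal W$ with second marginal $\pi$, and decompositions
\begin{equation}\label{eq:decomp}
f_i(w,z)=c_i(u,z)+d_i(u,w)+\Delta_i(u,w,z),
\end{equation}
such that $\tau(I_\kappa+D)\le24\Psi/M$. Here $I_\kappa$ is the mutual information between the two coordinates of $\kappa$, and
\[
D=D(\tau)=\sum_i\E_{\kappa\otimes\mu}\min\{\Delta_i^2/\tau^2,1\}.
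\]
\end{lemma}

\begin{IEEEproof}
For $\beta>0$ let
\[
F(\beta)=\max_{V:\,P_V=\pi}\{\cG(V)-I(V;S)/\beta\}\ge0 .
\]
By Lemma~\ref{lem:gibbs}, the maximum is attained by a kernel
\[
p_\beta(w|s)=\pi(w)\exp\Big\{\beta\sum_if_i(w,s_i)-a(s)-b(w)\Big\}.
\]
Denote its output by $V_\beta$, and put $g_\beta=\cG(V_\beta)$ and $I_\beta=I(V_\beta;S)$.

Take $\mathcal U=\mathcal Z^n$ and $\kappa(u,w)=\mu^{\otimes n}(u)p_\beta(w|u)$, so that $I_\kappa=I_\beta$. Let $u^{i\to z}$ be $u$ with its $i$th coordinate replaced by $z$, and define
\begin{align*}
\Delta_i(u,w,z)&=\frac1\beta\log\frac{p_\beta(w|u^{i\to z})}{p_\beta(w|u)}\\
&=f_i(w,z)-f_i(w,u_i)-\frac{a(u^{i\to z})-a(u)}\beta .
\end{align*}
This is a decomposition of the form \eqref{eq:decomp}.

Under $\kappa\otimes\mu$, the last fraction has mean zero and $e^{\beta\Delta_i}$ has mean one. With $\varphi(y)=e^y-1-y$, it follows that
\begin{align}
\beta g_\beta&=\sum_i\E\,KL\big(p_\beta(\cdot|S)\,\|\,p_\beta(\cdot|S^{(i)})\big)\nonumber\\
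&=\sum_i\E_{\kappa\otimes\mu}\,\varphi(\beta\Delta_i).\label{eq:cavity}
\end{align}
In particular $0\le\sH(V_\beta)\le\beta g_\beta$, so $\Psi\ge(1-\beta)g_\beta$. Thus
\begin{equation}\label{eq:gbound}
0\le F(\beta)\le g_\beta\le2\Psi\qquad(\beta\le1/2).
\end{equation}

We first choose $\beta$. Using $V_\beta$ as a competitor in $F(2\beta)$ gives
\[
F(2\beta)-F(\beta)\ge I_\beta/(2\beta).
\]
Let $N=M2^M$ and sum over $\beta=2^{-2},\dots,2^{-N-1}$. The left sides telescope to at most $F(1/2)\le2\Psi$. Hence one of these values satisfies
\begin{equation}\label{eq:beta}
I_\beta/\beta\le4\Psi/N .
\end{equation}
Fix this $\beta$.

We next choose $\tau$ among $\tau_j=2^j/\beta$, $0\le j<M$. For every real $y$,
\begin{equation}\label{eq:series}
\sum_{j\ge0}\min\{2^{-j}y^2,2^j\}\le4\min\{y^2,|y|\}\le4e\,\varphi(y).
\end{equation}
For the first inequality, split the sum at $2^j=|y|$. The second holds on $[-1,\infty)$ because $\varphi(y)/y^2$ is increasing and $\varphi(-1)=1/e$. It holds on $(-\infty,-1]$ by convexity of $\varphi$.

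Applying \eqref{eq:series} with $y=\beta\Delta_i$, and then \eqref{eq:cavity} and \eqref{eq:gbound}, gives
\[
\sum_{j<M}\tau_jD(\tau_j)\le4e\,g_\beta\le22\Psi .
\]
So $\tau D(\tau)\le22\Psi/M$ for some $\tau=\tau_j$. By \eqref{eq:beta},
\[
\tau I_\beta\le2^{M-1}\cdot4\Psi/N=2\Psi/M .
\]
Finally, $1\le\tau\le2^{M+N}$.
\end{IEEEproof}

\emph{Step 3: constructing a stable algorithm.} We generate the label using the original algorithm. Given the label, we select a new hypothesis by looking only at the large residuals. These are rare, so replacing one sample rarely affects the selection.

\begin{lemma}\label{lem:construct}
For the objects in Lemma~\ref{lem:decomp} and every $\theta\in(0,1)$,
\[
\Psi\ge\theta\,\cG(W)-38\tau h-\frac{54\,\tau}{1-\theta}(I_\kappa+D).
\]
\end{lemma}

\begin{IEEEproof}
Let $Q=\kappa\otimes\mu$ and $A_i=\{|\Delta_i|>\tau\}$. Split the residual as
\begin{gather}
\Delta_i=t_i+r_i+18\tau\mathbf 1_{A_i},\label{eq:split}\\
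t_i=\Delta_i\mathbf 1_{A_i^c},\qquad r_i=(\Delta_i-18\tau)\mathbf 1_{A_i}.\nonumber
\end{gather}
Thus $|t_i|\le\tau$, and $r_i$ vanishes outside $A_i$. We have $D=D_1+D_2$, where
\[
D_1=\sum_iQ(A_i),\qquad D_2=\tau^{-2}\sum_i\E_Q[t_i^2].
\]

\emph{The label.} Let $(S^\circ,S)$ be as in Lemma~\ref{lem:noise}. Run the original algorithm on $S^\circ$ to obtain $W^\circ$, and draw $U$ from $\kappa(\cdot\,|W^\circ)$ with fresh randomness. Then $V^\circ=(U,W^\circ)$ has law $\kappa$, and
\[
P_{W^\circ,Z_i}=\theta P_{W,Z_i}+(1-\theta)\pi\otimes\mu .
\]
Consequently, by convexity and data processing,
\begin{equation}\label{eq:circ}
\cG(W^\circ)=\theta\,\cG(W),\qquad\sum_iH^2(P_{V^\circ,Z_i},Q)\le h .
\end{equation}
Since $I(U;S^\circ)\le I_\kappa$, Lemma~\ref{lem:noise} gives
\begin{equation}\label{eq:label}
\sH(U)\le2I_\kappa/(1-\theta).
\end{equation}

\emph{The hypothesis.} Fix $\gamma>0$. For each $u$, apply Lemma~\ref{lem:gibbs} with input law $P_{S|U=u}$, output law $\kappa(\cdot\,|u)$, and $G(w,s)=\gamma^{-1}\sum_ir_i(u,w,s_i)$. This yields a kernel
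\begin{equation}\label{eq:second}
q(w|u,s)\propto\kappa(w|u)\exp\Big\{\frac1\gamma\sum_ir_i(u,w,s_i)-b_u(w)\Big\}.
\end{equation}
Draw $W^*$ from $q(\cdot\,|U,S)$ and put $V=(U,W^*)$. Then $V$ also has law $\kappa$. For each $u$, the kernel $P_{W^\circ|U=u,S}$ is a competitor in Lemma~\ref{lem:gibbs}, with mutual information at most $\log|\mathcal W|$. Averaging over $u$ gives
\begin{equation}\label{eq:opt}
\sum_i\E\big[r_i(V,Z_i)-r_i(V^\circ,Z_i)\big]\ge-\gamma\log|\mathcal W| .
\end{equation}

\emph{Sensitivity.} Let $k=\sum_i\Pr\{(V,Z_i)\in A_i\}$. We show that
\begin{equation}\label{eq:sens}
\sH(V)\le2\sH(U)+6(k+D_1).
\end{equation}
Fix $i$, $S$ and $Z_i'$. Let $p,p'$ be the laws of $U$ on inputs $S,S^{(i)}$, and let $q_u,q_u'$ be the corresponding laws \eqref{eq:second}. Directly from the definition of $H^2$,
\begin{multline}\label{eq:hchain}
H^2(P_{V|S},P_{V|S^{(i)}})\\
=H^2(p,p')+\sum_u\sqrt{p_up_u'}\,H^2(q_u,q_u').
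\end{multline}
Let $N_u$ be the set of $w$ for which $(u,w,Z_i)\in A_i$ or $(u,w,Z_i')\in A_i$. Outside $N_u$ the two exponents in \eqref{eq:second} agree, so $q_u$ and $q_u'$ are proportional there. Therefore
\begin{align*}
H^2(q_u,q_u')&\le2-2\sqrt{q_u(N_u^c)\,q_u'(N_u^c)}\\
&\le2\min\{1,\ q_u(N_u)+q_u'(N_u)\}.
\end{align*}
Also, with $m_u=\min\{p_u,p_u'\}$,
\begin{align*}
\sqrt{p_up_u'}&=m_u+\sqrt{m_u}\,\big|\sqrt{p_u}-\sqrt{p_u'}\big|\\
&\le\tfrac32m_u+\tfrac12\big(\sqrt{p_u}-\sqrt{p_u'}\big)^2 .
\end{align*}
Hence \eqref{eq:hchain} is at most
\[
2H^2(p,p')+3\sum_up_uq_u(N_u)+3\sum_up_u'q_u'(N_u).
\]
The two sums have the same expectation, by exchanging $Z_i$ and $Z_i'$. Since $(V,Z_i')$ has law $Q$, this expectation is at most $\Pr\{(V,Z_i)\in A_i\}+Q(A_i)$. Summing over $i$ proves \eqref{eq:sens}.

\emph{Value.} The variables $V$ and $V^\circ$ have the same law and the same first component. Thus the terms $c_i$ and $d_i$ in \eqref{eq:decomp} cancel, and
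\[
\cG(W^*)-\cG(W^\circ)=\sum_i\E\big[\Delta_i(V,Z_i)-\Delta_i(V^\circ,Z_i)\big].
\]
We bound the three parts of \eqref{eq:split} separately. The part $r_i$ is covered by \eqref{eq:opt}. For $t_i$, compare both expectations with $\E_Q[t_i]$. By \eqref{eq:change}, \eqref{eq:single} and \eqref{eq:circ},
\[
\sum_i\E\big[t_i(V,Z_i)-t_i(V^\circ,Z_i)\big]\ge-2\tau\big(D_2+\sH(V)+h\big).
\]
For the indicators, \eqref{eq:event} and \eqref{eq:circ} give
\[
\sum_i\Pr\{(V^\circ,Z_i)\in A_i\}\le2D_1+2h .
\]
Since $P_{W^*}=\pi$ and $\sH(W^*)\le\sH(V)\le\tau\sH(V)$, we obtain
\begin{align*}
\Psi&\ge\cG(W^*)-\sH(W^*)\\
&\ge\theta\,\cG(W)-\gamma\log|\mathcal W|+18\tau(k-2D_1-2h)\\
&\qquad-2\tau(D_2+h)-3\tau\sH(V).
\end{align*}
Now insert \eqref{eq:sens} and \eqref{eq:label}. The terms containing $k$ cancel, which leaves
\begin{multline*}
\Psi\ge\theta\,\cG(W)-\gamma\log|\mathcal W|\\
-\tau\Big(38h+54D_1+2D_2+\frac{12I_\kappa}{1-\theta}\Big).
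\end{multline*}
Letting $\gamma\to0$ proves the lemma.
\end{IEEEproof}

\emph{Step 4: the dual inequality.} Take $\theta=(1+\alpha)/2$. Lemmas~\ref{lem:decomp} and~\ref{lem:construct} give
\[
\Big(1+\frac{2592}{(1-\alpha)M}\Big)\Psi\ge\theta\,\cG(W)-38\tau h .
\]
By the choice of $M$, the factor on the left is at most $1+\frac{1-\alpha}{2\alpha}=\theta/\alpha$. Since $\Psi\ge0$ and $\theta\ge1/2$,
\[
\Psi\ge\alpha\,\cG(W)-76\,\alpha\tau h\ge\alpha\,\cG(W)-Kh .
\]
This is \eqref{eq:dual}, and the theorem follows for finite alphabets.

\emph{Step 5: general alphabets.} Identify $\mathcal W$ and $\mathcal Z$ with Borel subsets of $\{0,1\}^{\mathbb N}$. By truncation at level $j$ we mean keeping the first $j$ digits of every variable.

The $i$th term of $\sH(V)$ is the squared Hellinger distance between the laws of $(V,Z_{-i},Z_i,Z_i')$ and $(V,Z_{-i},Z_i',Z_i)$. Hence truncation does not increase $\sH$, and likewise it does not increase $h$. Moreover, $\sH(V)$ is the limit of its truncated values, since an $f$-divergence is the limit of its restrictions to a generating filtration \cite{liese}.

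For each $m$, apply the finite case to the level-$m$ truncation of $(W,S)$. This gives a joint law $\Pi_m$ with the truncations of $\mu^{\otimes n}$ and of all $\widehat P_i^{\,\alpha}$ as marginals, and with $\sH\le Kh$. Choose a subsequence along which the level-$j$ truncation of $\Pi_m$ converges for every $j$. The limits are consistent, so they define a law $\Pi$ on $(\{0,1\}^{\mathbb N})^{n+1}$.

The marginals of $\Pi$ agree with $\mu^{\otimes n}$ and $\widehat P_i^{\,\alpha}$ on cylinder sets, hence everywhere. In particular, $\Pi$ is carried by $\mathcal W\times\mathcal Z^n$. By continuity on finite alphabets, each truncation of $\Pi$ has $\sH\le Kh$. The same therefore holds for $\Pi$. Disintegrating $\Pi$ with respect to $S$ gives the required realization. \hfill$\blacksquare$

\subsection{Proof of Corollary 1}

The upper bounds are \eqref{eq:chain} and Theorem~\ref{thm:main}. For the lower bound, let $\widehat P=\alpha P+(1-\alpha)Q$. Then
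\[
D_\triangle(\widehat P,Q)=\alpha^2\int\frac{(p-q)^2}{\alpha p+(2-\alpha)q}\ge\frac{\alpha^2}2D_\triangle(P,Q).
\]
By \eqref{eq:compare}, $\JS(\widehat P,Q)\ge\alpha^2\JS(P,Q)/(4\log2)$, and $4\log2<3$. Thus every $\alpha$-realization satisfies $\sC(\hW)\ge\sJ(\hW)\ge\alpha^2\sJ(W)/3$. \hfill$\blacksquare$

\subsection{Proof of Corollary 2}

The first two inequalities follow from \eqref{eq:chain}. If $P_W=\pi$ and $\sJ(W)\le r$, the realization in Theorem~\ref{thm:main} has output law $\pi$ and $\sR(\hW)\le C_\alpha r$. By \eqref{eq:proportional}, $\alpha|\gen(W)|\le\Gamma_{\sR}(C_\alpha r)$. For $\alpha=1/5200$ we have $M=1$ and $C_\alpha=2432\alpha<1$. \hfill$\blacksquare$

\subsection{Proof of Proposition 1}

The mixture $(P+Q)/2$ minimizes $KL(P\|\cdot)+KL(Q\|\cdot)$, so $\JS(P,Q)\le\frac12KL(P\|Q)$. Since $I(W;Z_i)=\frac12\log\frac n{n-1}$, the bound on $\sJ(W)$ follows.

A $1$-realization has $\E[\hW^2]=\E[\hW Z_i]=1/n$ for every $i$. Expanding the square gives
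\[
\E\Big[\Big(\hW-\frac1n\sum_iZ_i\Big)^2\Big]=0 .
\]
Given $\widetilde Z$, the $2^n$ possible sample means are almost surely distinct. Hence $\hW$ determines $B$, and $\sC(\hW)=n\log2$. \hfill$\blacksquare$

\subsection{Proof of Proposition 2}

Suppose $\alpha\le1/n$. Use the kernel that is the mixture of the kernels $P_{W|Z_i}$, each with weight $\alpha$, and of $P_W$, with weight $1-n\alpha$. This is an $\alpha$-realization, and convexity gives the stated bound.

Suppose $\alpha>1/n$. Let $Z_i=(Z_{ij})_{j\ne i}$ consist of $n-1$ independent $\mathcal N(0,I_d)$ vectors. Let $W$ consist of the vectors $W_{ij}=W_{ji}=Z_{ij}+Z_{ji}$ for $i<j$. Then
\begin{equation}\label{eq:sumMI}
\sum_iI(W;Z_i)=n(n-1)\frac d2\log2 .
\end{equation}
Fix $0<\delta<1/(2e)$ and let $d\to\infty$. All error terms below are uniform over $\alpha$-realizations $\hW$.

Let $E_i$ be the event that $\langle\hW_{ij},Z_{ij}\rangle\ge(1-\delta)d$ for all $j\ne i$. By the law of large numbers and \eqref{eq:aux}, $\Pr(E_i)\ge\alpha-o(1)$. The number $L$ of these events that occur satisfies $\E L\le1+(n-1)\Pr\{L\ge2\}$. Therefore
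\[
\Pr\{L\ge2\}\ge\eta-o(1),\qquad\eta=\frac{n\alpha-1}{n-1}>0 .
\]
With probability $1-o(1)$, all the vectors $\hW_{ij}$ and $Z_{ij}+Z_{ji}$ have squared norm at most $2(1+\delta)d$. If in addition $E_i$ and $E_j$ occur, then
\[
\|\hW_{ij}-Z_{ij}-Z_{ji}\|^2\le8\delta d .
\]
Let $E$ be the event that this last inequality holds for some pair. Then $\Pr(E)\ge\eta-o(1)$.

Under $P_W\otimes\mu^{\otimes n}$, each of these differences has law $\mathcal N(0,4I_d)$. The Chernoff bound $\Pr\{\chi_d^2\le yd\}\le(ey)^{d/2}$ shows that $E$ then has probability at most $n^2(2e\delta)^{d/2}$. By data processing,
\[
I(\hW;S)\ge(\eta-o(1))\Big(\frac d2\log\frac1{2e\delta}-2\log n\Big)-\log2 .
\]
Compare this with \eqref{eq:sumMI}, choosing first $\delta$ small and then $d$ large. \hfill$\blacksquare$

\section{Numerical Example}\label{sec:example}

We modify Gaussian mean estimation, the example used in \cite{bu,aminian}, to show that the obvious realizations do not satisfy Theorem~\ref{thm:main}. Let $Z_i=(X_i,Y_i)$, where $X_i\sim\mathcal N(0,1)$ and $Y_i$ is an independent fair bit. The algorithm draws a further fair bit $\xi$ and outputs
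\[
W=\Big(\frac1n\sum_iX_i,\ (Y_1\oplus\xi,\dots,Y_n\oplus\xi)\Big).
\]
The second component is uniform and is independent of the pair formed by the first component and any one sample. Hence Proposition~\ref{prop:one} applies unchanged: $\sJ(W)\le\frac n4\log\frac n{n-1}$, and every $1$-realization has CMI $n\log2$.

Consider three realizations with $\alpha=1/2$.

(a) Toss one coin, and run the algorithm either on $S$ or on an independent training set. Conditioning on the coin changes the CMI by at most $\log2$, so the CMI is at least $(n/2-1)\log2$.

(b) Resample each point with probability $1/2$ and run the algorithm. Given $\xi$, each $Y_i$ passes through a binary symmetric channel with crossover probability $1/4$. The two candidate bits in row $i$ of $\widetilde Z$ differ with probability $1/2$. So the CMI is at least $\frac n2(\log2-h_b(1/4))-\log2$, where $h_b$ is binary entropy.

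(c) Proceed as in (b), but replace the second component by independent fair bits. If $m\ge1$ points are resampled, the mutual information is $\frac12\log\frac nm\le\frac12\log\frac{2n}{m+1}$. If $m=0$, the CMI is at most $n\log2$. Since $\E[1/(m+1)]\le2/(n+1)$, convexity and Jensen's inequality bound the CMI by $(1+n2^{-n})\log2$.

Table~\ref{tab:example} evaluates these expressions. The three realizations have the same expected generalization error for every loss, but only (c) has CMI bounded independently of $n$. Here the superfluous information sits in a visible component of the output. Theorem~\ref{thm:main} shows that it can be removed however it is encoded.

\begin{table}[t]
\caption{Information in nats for the example of Section~\ref{sec:example}}
\label{tab:example}
\centering
\begin{tabular}{lccc}
\hline
 & $n=10^2$ & $n=10^3$ & $n=10^4$\\
\hline
$\sJ(W)$ & $\le0.26$ & $\le0.26$ & $\le0.26$\\
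CMI of any $1$-realization & $69.3$ & $693$ & $6931$\\
CMI of (a) & $\ge33.9$ & $\ge345$ & $\ge3465$\\
CMI of (b) & $\ge5.8$ & $\ge64.7$ & $\ge653$\\
CMI of (c) & $\le0.70$ & $\le0.70$ & $\le0.70$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}

The auxiliary distributions behind the Jensen-Shannon bound are always the exact individual-sample laws of an algorithm whose CMI and sensitivity have the order of the total Jensen-Shannon information. For expected generalization error, the individual-sample, full-sample and stability measures in \eqref{eq:chain} are therefore equivalent. The corresponding realization theorem for Shannon mutual information is false.

Two questions remain open. We have not determined the growth of $C_\alpha$ as $\alpha\to1$, and we expect \eqref{eq:constant} to be far from optimal. Also, when the laws $P_{W,Z_i}$ differ, Theorem~\ref{thm:main} controls only the sum of the sensitivities. We do not know whether one realization can bound each of them by the corresponding $I_{\JS}(W;Z_i)$, up to a constant.

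\end{document}
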